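# The Exact Variance Cost of a Growing Order in Functional Local Polynomial Hazard Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kenouza, Sadok, Mechab and Benaissa estimate a conditional hazard from a functional covariate and missing-at-random responses by a local polynomial of order $\lfloor\log n\rfloor$. They state that the growing order leaves the stochastic rate unchanged. We compute the factor by which it multiplies the variance. We assume that the local design density is asymptotically even and log-concave, and that the order $p$ tends to infinity with $p=o(N)$, where $N$ is the expected number of local complete cases. The least variance factor among linear smoothers reproducing polynomials of degree $p$ is then asymptotic, in probability, to an explicit one-dimensional minimum, which always diverges. For a normal design, with $L=\log(N/p)$, it is asymptotic to $\sqrt{2p/\pi}$ when $p\le L/2$ and to $(p+L/2)/\sqrt{\pi L}$ when $p\ge L/2$. Thus a phase transition occurs at logarithmic order, beyond which the population moment matrix underestimates the variance. We also obtain the formula for Brownian curves, show that the stated almost complete rate fails for them at balanced bandwidths, and give a corrected rate in probability.

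*Key words and phrases.* functional data; conditional hazard; local polynomial estimation; missing at random; Christoffel function; phase transition.

## 1. Introduction

Nonparametric methods for functional covariates average the responses whose curves lie in a small ball around a target $x$; see [8]. Kenouza, Sadok, Mechab and Benaissa [10] refine this average, for the conditional hazard with incomplete responses, by fitting a polynomial of order $p=\lfloor\log n\rfloor$ in a scalar locating function. Their stochastic error is that of the local linear fit. Their proof replaces the empirical moment matrix $\widehat S$ by its expectation $S$, whose smallest eigenvalue is assumed to be bounded below. That assumption cannot hold (Remark 3.1), which leaves open what a growing order really costs.

Earlier work on random designs treats the range in which $\widehat S$ and $S$ are interchangeable. This includes the least squares theory of Cohen, Davenport and Leviatan [6] and Belloni et al. [2], and the results on the empirical Christoffel function in [11, 19]. For deterministic nodes on a fixed interval, polynomials of much larger degree were bounded by Rakhmanov [15]; see also [1]. Population asymptotics for regular exponential weights are developed in [12]. For functional covariates, Jirak et al. [9] give upper bounds for local polynomial estimators under supersmoothness.

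The design in [10] is different. For Gaussian curves it changes with the bandwidth and is approximately normal in its bulk, so the sample does not reach its tails. The order $\log n$ turns out to be the scale at which this begins to matter. Our results are as follows.

- For asymptotically even log-concave designs and $1\ll p\ll N$, we find the least variance factor, with its exact constant. No smoothness of the density is needed. Population and sample solve the same minimization problem, except that the sample problem has one extra constraint (Theorem 4.1).
- We evaluate the formula for normal designs and Brownian curves, and locate the order at which the constraint becomes active (Theorem 4.2).
- Under Hölder and bandwidth conditions, we deduce a variance lower bound, the failure of the almost complete rate of [10], and a rate in probability that is attained (Theorem 4.3).

To our knowledge, the sample formula and its transition are new. Several tools are classical: weighted equilibrium measures [16], their discretization [18], and Lubinsky's use of normal families to obtain sine kernel limits [14]. The equilibrium problem for a quadratic field between hard walls is familiar from random matrix theory [7].

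Sections 2 and 3 set up the problem. Section 4 states the results and Section 5 proves them. Section 6 treats the order $\lfloor\log n\rfloor$, and Section 7 concludes.

## 2. Model and Estimator

Let $(X_i,Y_i,\delta_i)_{i\le n}$ be independent and identically distributed, with $X_i$ in a semi-metric space $(\mathcal F,d)$. The real response $Y_i$ is observed when $\delta_i=1$, and $\mathbb P(\delta_i=1\mid X_i,Y_i)=\varpi(X_i)$. Write $F^x$, $f^x$ and $h^x=f^x/(1-F^x)$ for the conditional distribution function, density and hazard. Given a locating function $\beta$ and bandwidths $h_K,h_H$, put

$$I=\{i:\delta_i=1,\ d(X_i,x)\le h_K\},\qquad N=\mathbb E|I|,\qquad u_i=\beta(X_i,x)/h_K,$$

and $\varphi=\varphi_x(h_K)=\mathbb P(d(X,x)\le h_K)$.

Let $\Pi_p$ denote the real polynomials of degree at most $p$. Weights $w=(w_i)_{i\in I}$, measurable for $\mathcal D=\sigma(X_i,\delta_i:i\le n)$, have *order $p$* if $\sum w_iP(u_i)=P(0)$ for all $P\in\Pi_p$. For a distribution function $H$, they define

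$$\widehat F_w=\sum_{i\in I}w_iH\Big(\frac{y-Y_i}{h_H}\Big),\qquad \widehat f_w=\sum_{i\in I}\frac{w_i}{h_H}H'\Big(\frac{y-Y_i}{h_H}\Big),\qquad \widehat h_w=\frac{\widehat f_w}{1-\widehat F_w},$$

with $\widehat h_w=\infty$ if the denominator vanishes. The estimator of [10] has this form for every kernel supported on $[0,1]$.

**Least squares weights.** The uniform kernel gives the weights $\widehat w$ of order $p$ with least Euclidean norm. For $0\le j,k\le p$, set $\widehat S_{jk}=N^{-1}\sum_{i\in I}u_i^{j+k}$, and let $S=\mathbb E\widehat S$ and $e_1=(1,0,\dots,0)^\top$. Least squares duality gives

$$V:=\|\widehat w\|_2^2=\frac{e_1^\top\widehat S^{-1}e_1}{N}=\Big(\min_{P\in\Pi_p,\ P(0)=1}\ \sum_{i\in I}P(u_i)^2\Big)^{-1}. \tag{1}$$

If $P^*$ is the minimizer, then $\widehat w_i=VP^*(u_i)$. The local average has $V\sim1/N$, so $NV$ is the variance cost of the order.

We also use the weights $\widetilde w$ of order $p$ that minimize $\|w\|_1^2+\|w\|_2^2/V$. Under the assumptions below, these objects exist with probability tending to one. Elsewhere they may be defined arbitrarily.

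## 3. Assumptions

**(A1) Local design:** Given $i\in I$, the variable $u_i$ has density $(1+o(1))g(t)$, uniformly in $t$, where $g=g_n$ is an even log-concave probability density.

**(A2) Order:** $p=p_n\to\infty$ and $p/N\to0$.

Take $g$ upper semicontinuous, and put $W(t)=\log\{g(0)/g(t)\}$ and $L=\log(N/p)$. Define

$$\omega(a)=\frac pa+\frac1\pi\int_0^a\frac{(W(t)-1)_+}{t^2\sqrt{1-t^2/a^2}}\,dt,$$

$$\Gamma=\frac{1}{\pi g(0)}\inf_{a>0,\ W(a)\le L}\omega(a),\qquad \Gamma_\infty=\frac{1}{\pi g(0)}\inf_{a>0,\ W(a)<\infty}\omega(a). \tag{2}$$

The next two conditions are used only for the hazard.

**(A3) Regularity:** We have $h_K,h_H\to0$, $f^x(y)>0$ and $F^x(y)<1$. The propensity $\varpi$ is continuous and positive at $x$, and $H'$ is a bounded density with compact support. Near $(x,y)$, both $F^z(t)$ and $f^z(t)$ are Hölder continuous, with exponents $b_1>0$ in $z$ and $b_2>0$ in $t$.

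**(A4) Bandwidths:** $\Gamma/(Nh_H)\to0$.

**Remark 3.1.** Condition (H7) of [10] requires $\lambda_{\min}(S)\ge\lambda_0>0$, while $|u_i|\le C_\beta$ there. Take $k=\lfloor(p-1)/2\rfloor$ and $P(u)=u(1-u^2/C_\beta^2)^k$. Its coefficient vector has norm at least one, and $P^2\le C_\beta^2/(2k+1)$ on $[-C_\beta,C_\beta]$. Hence $\lambda_{\min}(S)\le C_\beta^2/(p-1)\to0$ for every kernel. For a fixed measure, this degeneracy is classical [3].

## 4. Main Results

**Theorem 4.1 (Variance cost).** *Under (A1) and (A2),*

$$\frac{e_1^\top\widehat S^{-1}e_1}{\Gamma}\to1\ \text{ in probability},\qquad\frac{e_1^\top S^{-1}e_1}{\Gamma_\infty}\to1.$$

*Moreover, $\frac2{\pi^2}\log p-C\le\Gamma_\infty\le\Gamma\le\frac4\pi p$ for large $n$, with an absolute constant $C$.*

The theorem also applies to ordinary polynomial regression on $N$ independent real regressors, by taking $I=\{1,\dots,N\}$.

**Theorem 4.2 (Gaussian designs).** *Assume (A2).*

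*(i) If $g$ is a centred normal density, then $\Gamma_\infty\sim\sqrt{2p/\pi}$ and*

$$\Gamma\sim\begin{cases}\sqrt{2p/\pi},&p\le L/2,\\[2pt] (p+L/2)/\sqrt{\pi L},&p\ge L/2.\end{cases} \tag{3}$$

*(ii) Let $X$ be Gaussian in an infinite-dimensional separable Hilbert space, with injective covariance, and let $d$ be the norm distance. Let $\beta(z,x)=\langle z-x,v\rangle$ for a unit eigenvector $v$ of the covariance. Suppose that $h_K\to0$ and that $\varpi$ is continuous and positive at $x$. Then (A1) holds.*

*(iii) In (ii), suppose also that $-\log\varphi_x(h)\sim ch^{-\tau}$ as $h\to0$, with $c,\tau>0$, and put $D=-\log\varphi$. If $L=o(D)$, then (3) holds. If $\tau=2$, then, with no restriction on $L/D$,*

$$\Gamma\sim\frac1{\sqrt{\pi D}}\ \min_{0<a\le\sqrt{L/(L+D)}}\Big\{\frac pa+\frac{Da}{2\sqrt{1-a^2}}\Big\}, \tag{4}$$

*and $\Gamma_\infty$ is asymptotic to the same expression with $0<a<1$. The minimum in (4) is at the right endpoint exactly when $p\ge p_*:=\frac L2\sqrt{1+L/D}$. In that case*

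$$\Gamma\sim\frac{p\sqrt{1+L/D}+L/2}{\sqrt{\pi L}}.$$

Brownian motion in $L^2[0,1]$, at $x=0$, has $\tau=2$ and $c=1/8$ [13].

**Theorem 4.3 (Conditional hazard).** *Assume (A1)–(A4), and put*

$$\sigma_n^2=\frac{\Gamma}{Nh_H}\,\frac{h^x(y)}{1-F^x(y)}\int H'^2,\qquad r_n=\sqrt{\frac{\log n}{Nh_H}}.$$

*(i) Uniformly over weights $w$ of order $p$,*

$$\operatorname{Var}(\widehat f_w\mid\mathcal D)\ge(1+o_P(1))\,\frac{\Gamma}{Nh_H}f^x(y)\int H'^2 .$$

*(ii) If $\Gamma h_K^{2b_1}\to0$, then, with $Z_n$ converging in law to $\mathcal N(0,1)$,*

$$\widehat h_{\widehat w}-h^x(y)=\sigma_nZ_n+O_P\big(\sqrt\Gamma\,h_K^{b_1}+h_H^{b_2}\big).$$

*(iii) If $\Gamma h_K^{2b_1}\to0$ and $r_n\to0$, then for every $C_0>0$,*

$$\mathbb P\big(|\widehat h_{\widehat w}-h^x(y)|>C_0r_n\big)\ge n^{-o(1)}.$$

*(iv) $\widehat h_{\widetilde w}-h^x(y)=O_P(h_K^{b_1}+h_H^{b_2}+\sigma_n)$.*

**Remark 4.4 (The transition).** For a normal design with $p/\log N\to\gamma\in(0,\infty)$, the ratio of sample to population variance tends to $1$ if $\gamma\le1/2$. It tends to $(\gamma+1/2)/\sqrt{2\gamma}>1$ if $\gamma>1/2$. Informally, the population problem uses the interval $|t|\le2\sqrt p$, while the sample stops near $\sqrt{2\log N}$.

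**Remark 4.5 (The universal bound).** The lower bound $\frac2{\pi^2}\log p$ is attained up to $O(1)$ by $g(t)=e^{-2|t|}$ when $p\le L/2$. It suffices to take $a=p$ in (2).

## 5. Proofs

The quantities $V,\Gamma,\Gamma_\infty$ are unchanged by rescaling the $u_i$. Except in Section 5.6, we therefore assume $g(0)=1$. Put

$$q=\tfrac12(W-1)_+,\qquad A=\max\{t:W(t)\le L\},\qquad\Omega=\pi\Gamma.$$

Then $q$ is even, convex and continuous on $[-A,A]$, and $g\le e^{-2q}\le eg$. Throughout, $n$ is large. Constants may depend on a fixed $\varepsilon\in(0,1/5)$, but not on $n$.

### 5.1. Elementary bounds

**Lemma 5.1.** *We have $W(t)\le4|t|$ and $q(t)=0$ for $|t|\le1/4$. Also $1/4\le A\le L$, and $W(t)\ge Lt/A$ for $t>A$. The bounds on $\Gamma_\infty$ and $\Gamma$ in Theorem 4.1 hold. Finally,*

$$\nu_n=\frac\Omega N\sum_{i\in I}\delta_{\Omega u_i}$$

*converges vaguely to Lebesgue measure, in probability.*

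*Proof.* For $t>0$ and $s=W(t)$, convexity and $\int_0^\infty g=1/2$ give

$$t(1-e^{-s})/s\le\tfrac12\le t+te^{-s}/s,$$

with the evident limits at $s=0,\infty$. The right inequality gives $W(1/4)\le1$. The left gives $W(1)\ge1$. Hence, for $t\ge1$, we get $W(t)\ge t$ and then $W(t)\ge2t(1-e^{-t})$. The claims about $W$, $q$ and $A$ follow by convexity.

We have $\omega(1/4)=4p$. For $a\ge1$,

$$\omega(a)\ge p/a+\tfrac2\pi\log a-C\ge\tfrac2\pi\log p-C,$$

and $\omega(a)\ge p$ for $a<1$. This proves the bounds. In particular, $\Omega\to\infty$ and $\Omega/N\to0$. The $\nu_n$-mass of a bounded interval therefore has mean tending to its length and variance $O(\Omega/N)$. ∎

### 5.2. The equilibrium potential

We use the following consequence of [16, Theorems I.1.3, I.4.8, I.5.1 and IV.1.10]. For a continuous, even, convex field $q$ on $[-A,A]$ with $q(0)=0$, there is an even measure $\rho$ of mass $p$ whose support is an interval $[-a,a]\subset[-A,A]$. Its potential

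$$U(z)=\int\log|1-z/t|\,\rho(dt)$$

is continuous on $\mathbb C$, equals $q$ on $[-a,a]$, and is at most $q$ on $[-A,A]$. This fixes $a$ until Section 5.6.

Let $G_b$ be the Green function of the complement of $[-b,b]$, with pole at infinity. For $y>0$ we have $G_b(iy)=\operatorname{arsinh}(y/b)$, and the harmonic measure from $iy$ is

$$\mu_{b,y}(dt)=\frac{y\sqrt{b^2+y^2}}{\pi(t^2+y^2)\sqrt{b^2-t^2}}\,dt,\qquad|t|<b. \tag{5}$$

**Lemma 5.2.** *We have $\Omega=\omega(a)\ge p/a$, $a\ge1/4$, $U\ge0$ and $q(a)\le4p$. For $t>0$, $U(it)\le\Omega t$ and $\rho[0,t]\le2\Omega t$. On $[-1/8,1/8]$, the measure $\rho$ has density $\Omega(1+O(|t|))/\pi$.*

*Proof.* For $0<b\le A$, the maximum principle gives

$$U(iy)\le pG_b(iy)+\int q\,d\mu_{b,y},$$

with equality for $b=a$. Divide by $y$ and let $y\downarrow0$. This yields $\lim U(iy)/y=\omega(a)\le\omega(b)$, so $\Omega=\omega(a)$. Since $\omega(b)=p/b$ for $b\le1/4$, we have $a\ge1/4$.

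The function $U-pG_a$ is bounded and harmonic off $[-a,a]$, with boundary values $q\ge0$. Thus $U\ge0$. In the upper half-plane $U$ has logarithmic growth, so it is the Poisson integral of its boundary values. These vanish on $[-1/4,1/4]$. Consequently,

$$\Omega=\frac1\pi\int\frac{U(s)}{s^2}\,ds,\qquad U(it)\le\Omega t.$$

For $|t|\le1/8$, the density of $\rho$ is

$$\frac1\pi\partial_yU(t+i0)=\frac1{\pi^2}\int\frac{U(s)}{(s-t)^2}\,ds=\frac\Omega\pi(1+O(|t|)).$$

Also $U(it)=\int_{s>0}\log(1+t^2/s^2)\rho(ds)\ge\rho[0,t]\log2$.

Finally, average over the arcsine law on $[-a,a]$. The average of $\log|s-t|$ is $\log(a/2)$ for $|t|\le a$, so $U(a)$ exceeds the average of $U$ by at most $p\log4$. By convexity, the average of $U=q$ is at most $(2/\pi)q(a)$. Hence $q(a)\le p\log4/(1-2/\pi)\le4p$. ∎

Since $q$ may have corners, we smooth $\rho$. Let $\xi$ be uniform on $[1,1+\varepsilon]$, and set

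$$U_\varepsilon(z)=\mathbb E\,U(\xi z),\qquad b=a/(1+\varepsilon).$$

Then $U_\varepsilon\ge0$ is the potential of an even measure $\rho_\varepsilon$ of mass $p$. Its density at $t>0$ is $(\varepsilon t^2)^{-1}\int_{[t,(1+\varepsilon)t]}s\,\rho(ds)$. Lemma 5.2 gives

$$\frac{d\rho_\varepsilon}{dt}\le\frac{3\Omega}\varepsilon,\qquad\rho_\varepsilon[0,t/\Omega]\to\frac{(1+\varepsilon/2)t}\pi\quad(t>0). \tag{6}$$

On $[-b,b]$ the function $U_\varepsilon$ is convex, and

$$q(t)\le U_\varepsilon(t)\le q((1+\varepsilon)t)\le4p. \tag{7}$$

From $U\le q$ on $[-A,A]$ we also get

$$U_\varepsilon\big(t/(1+\varepsilon)^2\big)\le q(t),\qquad|t|\le(1+\varepsilon)A. \tag{8}$$

### 5.3. Lower bound for the variance

**Lemma 5.3.** *Under (A1) and (A2), $\Omega/(NV)\le\pi+o_P(1)$.*

*Proof.* We construct a test polynomial for (1).

*Discretization.* Fix $\lambda\in(0,1)$, and put $\mu=\lambda\rho_\varepsilon$ and $m=\lfloor\lambda p/2\rfloor$. For $1\le k\le m$, let $t_k$ be the smallest point with $\mu[0,t_k]=k$. Define

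$$P_\lambda(z)=\prod_{k\le m}(1-z^2/t_k^2).$$

With $\lambda'=\lambda(1+\varepsilon/2)$, (6) gives $\Omega t_k\to k\pi/\lambda'$ and $\Omega t_k\ge\varepsilon k/3$. Thus $P_\lambda(z/\Omega)\to\sin(\lambda'z)/(\lambda'z)$ locally uniformly. We claim that

$$|P_\lambda(s)|\le C(1+\Omega|s|)e^{\lambda U_\varepsilon(s)},\qquad s\in\mathbb R. \tag{9}$$

Take $s>0$. Put $t_0=0$, $t_{m+1}=\infty$ and $J_k=[t_k,t_{k+1})$, and let $s\in J_j$. The function $\ell(t)=\log|1-s^2/t^2|$ decreases on $(0,s)$, and is increasing and negative on $(s,\infty)$. Hence $\ell(t_k)\le\int_{J_{k-1}}\ell\,d\mu$ for $1\le k\le j$, and $\ell(t_k)\le\int_{J_k}\ell\,d\mu$ for $j<k\le m$. Summing,

$$\log|P_\lambda(s)|\le\lambda U_\varepsilon(s)-\int_{J_j}\ell\,d\mu.$$

Now $-\ell(t)\le\log(1+\Omega s)+\log^+\{1/(\Omega|t-s|)\}$. Since $\mu(J_j)\le1$, the density bound in (6) proves (9).

*Localization.* Let $Q$ be $P_\varepsilon$ with its first two quadratic factors removed, and put

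$$T_0(t)=(P_{1-2\varepsilon}Q)\big(t/(1+\varepsilon)^2\big).$$

Then $T_0(0)=1$ and $\deg T_0\le(1-\varepsilon)p$. Use (9) when $\Omega|t|$ is large and local uniform convergence otherwise. With (8), this gives

$$T_0(t)^2g(t)\le C(1+\Omega|t|)^{-4},\qquad|t|\le(1+\varepsilon)A. \tag{10}$$

Moreover, $T_0(z/\Omega)$ converges locally uniformly to

$$\Phi_\varepsilon(z)=\frac{\sin\lambda_1z}{\lambda_1z}\,\Xi(\lambda_2z),\qquad\Xi(z)=\prod_{k\ge3}\Big(1-\frac{z^2}{k^2\pi^2}\Big),$$

where $\lambda_1\to1$ and $\lambda_2\to0$ as $\varepsilon\to0$. Since $\Xi$ is bounded on $\mathbb R$, we have $\int\Phi_\varepsilon^2\to\pi$.

Apply Lemma 5.1 on $|u_i|\le B/\Omega$. By (10), the remaining points contribute $O(B^{-3})$ in expectation to the following sum. Letting $B\to\infty$,

$$\frac\Omega N\sum_{i\in I,\ |u_i|\le(1+\varepsilon)A}T_0(u_i)^2\to\int\Phi_\varepsilon^2\quad\text{in probability}.$$

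*The extreme observations.* By Lemma 5.1, the expected number of $i\in I$ with $|u_i|>(1+\varepsilon)A$ is at most

$$CN\int_{(1+\varepsilon)A}^\infty e^{-Lt/A}\,dt\le Cpe^{-\varepsilon L}=o(p).$$

With probability tending to one, therefore,

$$T(t)=T_0(t)\prod_{|u_i|>(1+\varepsilon)A}(1-t^2/u_i^2)$$

belongs to $\Pi_p$. It equals $1$ at zero, vanishes at the extreme observations, and satisfies $|T|\le|T_0|$ at the others. Insert $T$ in (1) and let $\varepsilon\to0$. ∎

### 5.4. Control of polynomials by the sample

Put $p'=\lceil\varepsilon p\rceil$, $\chi(t)=(1-t^2/b^2)^{p'}$ and $\langle s\rangle=\sqrt{1+s^2}$. For nonzero $P\in\Pi_p$, write $R=P\chi$ and

$$M=M(P)=\max_{|t|\le b}|R(t)|\,e^{-U_\varepsilon(t)}\langle\Omega t\rangle^{-6}.$$

Let $t^*$ be a maximizer. Fix $\theta\in(0,1/2)$ so small that $4e^4(8\theta/3)^\varepsilon<1$.

**Lemma 5.4.** *We have $|t^*|\le(1-\theta)b$, and*

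$$|R(z)|\le M(1+\Omega|z|)^6e^{U_\varepsilon(\operatorname{Re}z)+C\Omega|\operatorname{Im}z|},\qquad|z|\le(1-\theta/2)b, \tag{11}$$

$$|R(iy)|\le M(1+\Omega|y|)^6e^{(1+4\varepsilon)\Omega|y|},\qquad y\in\mathbb R. \tag{12}$$

*Proof.* On $[-b/2,b/2]$, (7) gives $|P|\le M(4/3)^{p'}e^{4p}\langle\Omega b/2\rangle^6$. By Chebyshev's growth inequality, the same bound times $4^p$ holds on $[-b,b]$. For $(1-\theta)b\le|t|\le b$ we have $\chi(t)\le(2\theta)^{p'}$. There the expression defining $M$ is at most $M(4e^4)^p(8\theta/3)^{p'}<M$. This locates $t^*$.

The function

$$\Psi(z)=\log|R(z)|-U_\varepsilon(z)-6\log|\Omega z+i|-\log M$$

is subharmonic in the upper half of the disc $|z|<b$, and nonpositive on its diameter. On the arc, Bernstein's growth inequality gives $|R|\le3^{p+2p'}\max_{[-b,b]}|R|$, and $|\Omega z+i|\ge\langle\Omega b\rangle$. So $\Psi\le Cp$ there.

The arc has harmonic measure at most $Cb\operatorname{Im}z/(b^2-|z|^2)$. Since $p/b\le2\Omega$, we obtain $\Psi(z)\le C\Omega\operatorname{Im}z$ for $|z|\le(1-\theta/2)b$. By (6),

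$$U_\varepsilon(s+iy)-U_\varepsilon(s)=\frac12\int\log\Big(1+\frac{y^2}{(s-t)^2}\Big)\rho_\varepsilon(dt)\le\frac{3\pi\Omega|y|}\varepsilon.$$

This proves (11), using conjugation for the lower half-plane.

Next, $\log|R(z)|-U((1+\varepsilon)z)-2p'G_b(z)$ is subharmonic and bounded above off $[-b,b]$. By (7), its boundary values are at most $\log M+6\log\langle\Omega t\rangle$. On $(-b,b)$, the density (5) dominates the Cauchy density of scale $y$. Thus $|t|$ is stochastically smaller under $\mu_{b,y}$ than under that Cauchy law, and

$$\int\log\langle\Omega t\rangle\,\mu_{b,y}(dt)\le\log(1+\Omega y).$$

Now (12) follows from $U(i(1+\varepsilon)y)\le(1+\varepsilon)\Omega y$ and $2p'/b\le3\varepsilon\Omega$. ∎

**Lemma 5.5.** *With probability tending to one, there are $c_i\ge0$ such that $\sum c_i\le C$, $\sum c_i^2\le C\Omega/N$, and*

$$|P(0)|\le M(P)\le\sum_{i\in I}c_i|P(u_i)|\qquad\text{for all nonzero }P\in\Pi_p.$$

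*Proof.* The first inequality is immediate. By convexity and (7), $U_\varepsilon$ is $C\Omega$-Lipschitz on $|t|\le(1-\theta/2)b$. Together with (11), this gives a constant $C_1\ge1$ such that

$$|R(z)|\le8|R(t^*)|e^{C_1\Omega|z-t^*|},\qquad|z-t^*|\le\theta b/2. \tag{13}$$

Enlarge $C_1$ so that $C_1\Omega$ also bounds the Lipschitz constant, and put $\kappa=e^{-2C_1}/64$.

*A regularity event.* Let $\Delta_l=[l\kappa/\Omega,(l+1)\kappa/\Omega)$ contain $N_l$ of the $u_i$, $i\in I$. Call $\Delta_l$ good if $N_l\ge\mathbb EN_l/2$. On $[-b,b]$ we have $W\le L/(1+\varepsilon)$. So for cells in that interval,

$$\mathbb EN_l\ge\frac{\kappa N}{2\Omega}\inf_{\Delta_l}g\ge\frac\kappa8e^{\varepsilon L/(1+\varepsilon)}=:\Lambda\to\infty.$$

Chernoff's bound for the count in a union of cells shows that $m$ prescribed cells are all bad with probability at most $e^{-m\Lambda/8}$.

For each $\Delta_j$ meeting $[-(1-\theta)b,(1-\theta)b]$, put $m_j=\lceil\log(2+|j|)\rceil$. Since $\Omega b\ge p/2\to\infty$, we have $2m_j/\Omega\le\theta b/2$ for all such $j$. Consider the event that, for every such $j$, at least $m_j$ of the $2m_j$ cells

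$$\Delta_j,\ \Delta_{j+2},\ \dots,\ \Delta_{j+4m_j-2}$$

are good. Its complement has probability at most $\sum_j(4e^{-\Lambda/8})^{m_j}\to0$. We work on this event.

*Interpolation near the maximum.* Let $t^*\in\Delta_j$ and $m=m_j$. Choose $m$ good cells from the list, and in each a sample point with least $|P|$. Call these points $s_1<\dots<s_m$. They satisfy

$$|s_k-t^*|\le4m\kappa/\Omega,\qquad|s_k-s_{k'}|\ge|k-k'|\kappa/\Omega.$$

The absolute values of their Lagrange basis polynomials at $t^*$ sum to at most

$$\sum_{k=1}^m\frac{(4m)^{m-1}}{(k-1)!(m-k)!}\le(8e)^m.$$

Apply Cauchy's inequality to $R^{(m)}$ on circles of radius $m/\Omega$, using (13). The interpolation remainder for $R$ at $t^*$ is then at most $8(4\kappa e^{2C_1})^m|R(t^*)|\le|R(t^*)|/2$. Since $|R|\le|P|$ on $[-b,b]$, one of the chosen cells $\Delta_l$ satisfies

$$|R(t^*)|\le\frac{2(8e)^m}{N_l}\sum_{u_i\in\Delta_l}|P(u_i)|.$$

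For $t\in\Delta_l$, the Lipschitz bound and (7) give $U_\varepsilon(t^*)\ge q(t)-m$. As the cell is good,

$$e^{-U_\varepsilon(t^*)}\le e^m\big(e\inf_{\Delta_l}g\big)^{1/2}\le Ce^m\min\{1,\sqrt{\Omega N_l/N}\}.$$

Because $\log(8e^2)<9/2$ and $|l-j|\le4m$, we also have

$$(8e^2)^m\langle\Omega t^*\rangle^{-6}\le C(1+|l|)^{-3/2}.$$

Therefore the required inequality holds with

$$c_i=C(1+|l|)^{-3/2}N_l^{-1}\min\{1,\sqrt{\Omega N_l/N}\},\qquad u_i\in\Delta_l.$$

These numbers do not depend on $P$. Summing over cells gives both norm bounds. ∎

### 5.5. Proof of Theorem 4.1

On the event of Lemma 5.5, no nonzero element of $\Pi_p$ vanishes at all the sample points. So $\widehat S$ is invertible.

Every subsequence has a further subsequence along which the following hold almost surely:

- $\nu_n$ converges vaguely to Lebesgue measure;
- $\limsup\Omega/(NV)\le\pi$;
- for each $\varepsilon=1/k$, $k\ge6$, the conclusion of Lemma 5.5 holds eventually.

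Fix such a realization. By the Cauchy–Schwarz inequality, $M(P^*)\le C\{\Omega/(NV)\}^{1/2}\le C$. Also $\chi(z/\Omega)\to1$ locally uniformly, since $p'/(\Omega b)^2=O(1/p)$, and $U_\varepsilon=0$ on $[-1/5,1/5]$.

By (11), the functions $P^*(z/\Omega)$ form a normal family. Any limit $G$ is entire of exponential type, with $G(0)=1$. By (12), its type along the imaginary axis is at most $1+4\varepsilon$ for every $\varepsilon=1/k$, hence at most $1$. Along the subsequence defining $G$, for every $B>0$,

$$\int_{-B}^BG^2=\lim\int_{-B}^BP^*(t/\Omega)^2\,\nu_n(dt)\le\liminf\frac\Omega{NV}\le\pi. \tag{14}$$

An entire function of exponential type that is square integrable on $\mathbb R$, and has type at most $1$ along the imaginary axis, has the form $G(z)=\int_{-1}^1e^{izs}k(s)\,ds$ with $k\in L^2$. This is the Paley–Wiener theorem [4, Section 6.8]. Hence

$$1=G(0)^2\le2\int_{-1}^1|k|^2=\frac1\pi\int G^2\le1.$$

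Equality forces $k=1/2$, and (14) then forces $\Omega/(NV)\to\pi$. We have proved that, in probability,

$$NV/\Gamma\to1,\qquad P^*(z/\Omega)\to\frac{\sin z}z\ \text{ locally uniformly}. \tag{15}$$

For the population statement, keep the design density and $p_n$, but take an auxiliary independent sample of size $N_n'$ from that density. For fixed $n$, as $N_n'\to\infty$, its moment matrix tends to $S$ and its value of $\Gamma$ decreases to $\Gamma_\infty$. Choose $N_n'$ so large that $p_n/N_n'\to0$, that the ratio of the two values of $e_1^\top(\cdot)^{-1}e_1$ tends to one in probability, and that the auxiliary $\Gamma$ is asymptotic to $\Gamma_\infty$. Applying (15) to this sample gives $e_1^\top S^{-1}e_1\sim\Gamma_\infty$. ∎

### 5.6. Proof of Theorem 4.2

We return to the original scale of $u_i$.

*Part (ii).* Let $\perp$ denote projection orthogonal to $v$, and put

$$\psi(r)=-\log\mathbb P(\|X^\perp-x^\perp\|\le r).$$

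This function is finite and nonincreasing on $(0,\infty)$. It is convex because Gaussian measures are log-concave [5]. The variable $\langle X-x,v\rangle$ is independent of $X^\perp$, and its density is continuous and positive at zero. By continuity of $\varpi$, (A1) holds with

$$g(t)\propto\exp\{-\psi(h_K\sqrt{1-t^2})\},\qquad|t|<1.$$

This density is even and log-concave.

*Parts (i) and (iii).* For fixed $\eta\in(0,1)$, independence gives

$$\psi(h)\le-\log\varphi_x(h)\le\psi(h\sqrt{1-\eta^2})+O(\log(1/h)).$$

Thus $\psi(r)\sim cr^{-\tau}$. By convexity, its one-sided derivatives are asymptotic to $-c\tau r^{-\tau-1}$. Integration gives, uniformly in $|t|<1$,

$$W(t)=(1+o(1))W_0(t),\qquad W_0(t)=D\{(1-t^2)^{-\tau/2}-1\}.$$

Laplace's method yields $g(0)\sim\sqrt{\tau D/(2\pi)}$.

We have $\min(W,1)/t^2\le CD/(1+Dt^2)$, and

$$\int_0^a\frac{D\,dt}{(1+Dt^2)\sqrt{1-t^2/a^2}}\le\frac\pi2\sqrt D.$$

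So replacing $(W-1)_+$ by $W$ changes $\Gamma$ and $\Gamma_\infty$ by $O(1)$. This is negligible, since both diverge. It follows that

$$\Gamma\sim\sqrt{\frac2{\pi\tau D}}\ \inf_{0<a\le A}\Big\{\frac pa+\frac1\pi\int_0^a\frac{W_0(t)\,dt}{t^2\sqrt{1-t^2/a^2}}\Big\}, \tag{16}$$

and likewise for $\Gamma_\infty$ with $0<a<1$.

Let $A_0>0$ solve $W_0(A_0)=L$. Convexity gives $A/A_0\to1$, and shows that the integral in (16) increases with $a$. Shrinking the range of $a$ by a factor $1-\eta$ therefore increases the infimum by at most the factor $(1-\eta)^{-1}$. So we may replace $A$ by $A_0$.

If $L=o(D)$, then $A_0\to0$ and $W_0(t)\sim\tau Dt^2/2$ uniformly on $[0,A_0]$. Substituting $s=a\sqrt{\tau D}$ gives

$$\Gamma\sim\sqrt{2/\pi}\ \min_{0<s\le\sqrt{2L}}(p/s+s/4),$$

which is (3). For a normal density, rescale so that $W(t)=t^2/2$. The same computation applies, and dropping the constraint gives $\Gamma_\infty$. This proves (i).

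If $\tau=2$, then $W_0(t)=Dt^2/(1-t^2)$ and $A_0^2=L/(L+D)$. The integral in (16) equals $\pi Da/(2\sqrt{1-a^2})$, which proves (4). The objective in (4) is strictly convex. Its derivative at $A_0$ is nonpositive exactly when

$$p\ge\tfrac12DA_0^2(1-A_0^2)^{-3/2}=p_*.$$

Evaluating the objective at $A_0$ gives the last formula. ∎

### 5.7. Proof of Theorem 4.3

We again normalize $g(0)=1$. Given $\mathcal D$, the observed $Y_i$ are independent with densities $f^{X_i}$. Set

$$\zeta_i=h_H^{-1}H'\Big(\frac{y-Y_i}{h_H}\Big)-h^x(y)\Big\{1-H\Big(\frac{y-Y_i}{h_H}\Big)\Big\}.$$

Since $\sum w_i=1$,

$$(\widehat h_w-h^x(y))(1-\widehat F_w)=\sum w_i\zeta_i. \tag{17}$$

Uniformly in $i\in I$, (A3) gives $|\zeta_i|\le C/h_H$ and

$$\operatorname{Var}(\zeta_i\mid\mathcal D)\sim h_H^{-1}f^x(y)\int H'^2.$$

The same variance formula holds for the first term of $\zeta_i$ alone. Replacing $X_i$ by $x$ in each conditional expectation, and using $\sum w_i=1$ again, gives

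$$\Big|\sum w_i\mathbb E(\zeta_i\mid\mathcal D)\Big|+\big|\mathbb E(\widehat F_w\mid\mathcal D)-F^x(y)\big|\le C\big(\|w\|_1h_K^{b_1}+h_H^{b_2}\big). \tag{18}$$

Also $\operatorname{Var}(\widehat F_w\mid\mathcal D)\le\|w\|_2^2$.

*Part (i).* This follows from $\|w\|_2^2\ge V$ and Theorem 4.1.

*Part (ii).* We have $\|\widehat w\|_1\le\sqrt{|I|V}=O_P(\sqrt\Gamma)$, so $\widehat F_{\widehat w}\to F^x(y)$ in probability. For fixed $B$, put $I_B=\{i\in I:|u_i|\le B/\Omega\}$. By (15) and Lemma 5.1, with probability tending to one $\max_{I_B}|\widehat w_i|\le2V$. Also, in probability,

$$V^{-1}\sum_{i\in I_B}\widehat w_i^2\to\frac1\pi\int_{-B}^B\frac{\sin^2t}{t^2}\,dt. \tag{19}$$

Each centred term indexed by $I_B$ is $O(V/h_H)$. By (A4), this is negligible compared with $\sqrt{V/h_H}$, so Lindeberg's theorem applies conditionally on $\mathcal D$. By (19), the other terms carry a proportion of the variance that vanishes as $B\to\infty$. Now use (17) and (18).

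*Part (iii).* We use Kolmogorov's lower exponential bound [17, Theorem 5.2.2]. There are absolute constants $t_0,c_0>0$ with the following property. If $\Sigma$ is a sum of independent centred variables bounded by $K$, with total variance $s^2$, then

$$\mathbb P(\Sigma>ts)\ge e^{-t^2}\qquad\text{whenever }t\ge t_0\text{ and }tK/s\le c_0.$$

Let $\Sigma$ be the conditionally centred part of $\sum_{i\in I_1}\widehat w_i\zeta_i$. By (15), (18) and (19), there is a $\mathcal D$-measurable event of probability tending to one on which

$$V\asymp\Gamma/N,\qquad s^2\asymp V/h_H,\qquad K\le CV/h_H,\qquad|\mathbb E(\widehat F_{\widehat w}\mid\mathcal D)-F^x(y)|\le\tfrac12.$$

Take $t=\max(t_0,2C_0r_n/s)$. Uniformly on this event,

$$t^2=O(1+\log n/\Gamma)=o(\log n),\qquad tK/s=O(\sqrt{V/h_H}+r_n)\to0,\qquad t^2V\to0.$$

Given $\mathcal D$, the remainder $\sum\widehat w_i\zeta_i-\Sigma$ is independent of $\Sigma$. Apply the exponential bound to $\Sigma$ or to $-\Sigma$, according to the sign of that remainder. This gives

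$$\mathbb P\Big(\Big|\sum\widehat w_i\zeta_i\Big|>2C_0r_n\ \Big|\ \mathcal D\Big)\ge e^{-t^2}.$$

By Hoeffding's inequality, $\mathbb P(|1-\widehat F_{\widehat w}|>2\mid\mathcal D)\le2e^{-1/(2V)}=o(e^{-t^2})$. The assertion follows from (17).

*Part (iv).* By Lemma 5.5 and the Hahn–Banach theorem, there are weights of order $p$ with $|w_i|\le c_i$. Comparing $\widetilde w$ with them gives $\|\widetilde w\|_1=O_P(1)$ and $\|\widetilde w\|_2^2=O_P(\Gamma/N)$. Conclude by (17), (18) and Chebyshev's inequality. ∎

## 6. The Order $\lfloor\log n\rfloor$ for Brownian Curves

Let $X$ be Brownian motion in $L^2[0,1]$ and let $x=0$. Take $\beta$ and $\varpi$ as in Theorem 4.2(ii), the uniform kernel, and $p=\lfloor\log n\rfloor$.

**Polynomial local sample size.** Let $\varphi=n^{-s}$ with $0<s<1$. Then

$$p_*\sim\frac{1-s}{2\sqrt s}\log n.$$

By strict convexity in (4), the population matrix gives the correct first-order variance exactly when $s\le3-2\sqrt2$. For larger $s$, it underestimates the true factor, which is

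$$\Gamma\sim\Big\{\frac1{\sqrt{s(1-s)}}+\frac{\sqrt{1-s}}2\Big\}\sqrt{\frac{\log n}\pi}.$$

**Balanced bandwidths.** Let $Y=\int_0^1X+\mathcal N(0,1)$, with independent noise, so that $b_1=b_2=1$. Take $H$ as in (A3), and choose

$$n\varphi=(\log n)^{5/2},\qquad h_H=(\log n)^{-1/2}.$$

Then $h_K\asymp h_H\asymp r_n\asymp(\log n)^{-1/2}$, and conditions (H1)–(H6) of [10] hold. Since $D\sim\log n$ and $L\sim\frac32\log\log n$, Theorem 4.2 gives

$$\Gamma\sim\frac{\log n}{\sqrt{(3\pi/2)\log\log n}},\qquad\Gamma_\infty\asymp\sqrt{\log n}.$$

The population matrix now gives the wrong order of magnitude.

In this example, the bound in [10, Theorem 4.3] asserts that $\sum_n\mathbb P(|\widehat h_{\widehat w}-h^x(y)|>C_0r_n)<\infty$ for some $C_0$. Here (A4) holds and $\Gamma h_K^2\to0$, so our Theorem 4.3(iii) shows that this series diverges for every $C_0$. The theorem of [10] is therefore vacuous with (H7) and false without it.

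## 7. Conclusion

For asymptotically even log-concave local designs and $1\ll p\ll N$, a polynomial order $p$ multiplies the least attainable variance by the factor $\Gamma$ in (2). No choice of kernel removes this factor. For normal designs, and for Brownian curves with polynomial local sample size, its formula changes at logarithmic order. Beyond that point it depends on how far the sample reaches into the tails. The lower bound concerns smoothers that reproduce polynomials; it is not a minimax bound over the Hölder class. Asymmetric designs and several locating functions are not covered.
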